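# The Complexity of Stabilizing Selfish Information Flows under Shapley Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multicast with network coding, Li and Williamson considered charging each unit of information flow its Shapley share of every edge it uses, and showed that a minimum-cost flow may then be unstable. We ask how hard it is to find *any* stable flow under these prices. Edge costs are positive, and stability is required up to an additive error given in binary. For directed networks without capacity limits, we prove that the problem is complete for PPAD ∩ PLS, even if every path has at most three edges. The prices are not the gradient of a potential, and our reduction does not pass through gradient descent. It builds a network in which every stable flow either solves a local search problem or leaves a chain of gates in a metastable state, which then drives a fixed-point computation. With capacity limits, the problem becomes PPAD-complete and remains hard for a small constant relative error. In both settings, the worst-case price of stability with $k$ receivers is exactly the harmonic number $H_k$.

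**Index Terms**—Multicast, network coding, Shapley value, selfish routing, equilibrium computation.

## 1 Introduction

With network coding, a multicast of rate $d$ consists of one flow of rate $d$ toward each receiver, and an edge needs to carry only the largest of these flows [2]. The cost of the edge must then be divided among them. Li and Williamson [1] studied this division when each infinitesimal piece of flow picks its own cheapest path. Their first candidate was the Shapley value [3], converted into a price per unit of flow. They set it aside after a small example in which the optimum, of cost 6, drifts to a Nash flow of cost 7. They then showed that shadow prices always stabilize the optimum.

The Shapley price remains attractive because an edge can compute it from its own traffic, whereas shadow prices come from a network-wide linear program. An operator might therefore accept some extra cost, post Shapley prices, and let the flows settle. This plan assumes that a stable flow is easy to reach, or at least to find. In this paper, we ask whether that is so, and we determine the exact complexity of the problem.

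We first show that a Nash flow always exists, and that some Nash flow costs at most $H_k=1+1/2+\dots+1/k$ times the coded optimum. The factor is tight. The proof is a fixed-point argument, and it places the computation of an approximate Nash flow in the class PPAD. Uncapacitated networks admit a second existence proof: confine each receiver to one path and descend a discrete potential. This places the problem in the class PLS.

Our main result is that the uncapacitated problem is *complete* for PPAD ∩ PLS, the class that captures gradient descent [4]. This is notable because the two existence proofs are unrelated. The first produces fractional flows and uses no potential, while the second ignores fractional flows altogether. When edges have capacities, the second proof is lost, and we show that the problem becomes PPAD-complete. In both cases, shadow prices yield an *optimal* stable flow in polynomial time, while under Shapley prices it is hard to find any stable flow.

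The key device is a *synchronizer*, a chain of edges that converts a flow value into a bit. Some Nash flows may leave its output fractional. We show that the whole chain is then pinned near an unstable fixed point, so that it supplies many flows of a known fractional value. Such flows suffice to simulate a PPAD-complete circuit problem. If instead every synchronizer delivers a bit, the rest of the network solves a PLS-complete problem.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 treats existence and cost. Sections 5 and 6 handle uncapacitated and capacitated networks, Section 7 gives extensions, and Section 8 concludes.

## 2 Previous Research

Selfish coded multicast was studied by Bhadra et al. [5], who smooth the maximum function, and by Li and Williamson [1], whose game and price formula we use. Both works design prices with good equilibria. We know of no earlier study of the complexity of the Shapley-priced game in [1].

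If each receiver uses a single path, Shapley sharing gives the network design game of Anshelevich et al. [6]. That game has a Rosenthal potential [7], and its price of stability in directed networks is $H_k$, measured against the best single-path solution. Syrgkanis [8] proved that finding a pure equilibrium is PLS-complete when players have general source-destination pairs. Chekuri et al. [9] let each receiver split its flow and minimize its *total* Shapley payment. They showed that this game also has a potential, and that an equilibrium can be computed in polynomial time. Their model is the closest to ours. The payments are identical, but our agents are packets, which respond to average prices. Our lower bound on the price of stability uses the example in [6], and our upper bound is a dual-fitting argument in the style of Chvátal [10].

Klimm and Warode [11] proved PPAD-completeness for multiclass Wardrop equilibria, where each class has its own affine cost function on each edge. In our setting, an edge has a single cost, and one fixed anonymous rule determines all prices.

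The classes PLS and PPAD were introduced in [12] and [13]. Daskalakis and Papadimitriou [14] observed that solving *either* of two given instances, one from a complete problem of each class, is complete for the intersection. Fearnley et al. [4] proved that the intersection equals the class CLS, and that finding a Karush-Kuhn-Tucker point is complete for it. Further complete problems include mixed equilibria of congestion games [15] and network congestion games [16], and competitive equilibria for chores [17]. In the congestion games, the equilibria are the stationary points of a potential. Our result concerns nonatomic routing with prices that are not a gradient, and its proof is independent of [4].

We borrow several ideas. Making unwanted solutions solve a second hard problem comes from [4], and also appears in [18]. In [4], a PLS instance absorbs the unwanted solutions of a PPAD construction; here the roles are reversed. Simulating circuits with geometrically decreasing weights is standard in PLS reductions [19]. Our PPAD-complete problem is Pure-Circuit, due to Deligkas et al. [20]. Synchronizers and metastability are familiar from digital hardware [21].

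## 3 Network Model

The network is a directed graph $G=(V,E)$ with sender $S$, receivers $T_1,\dots,T_k$, positive rational costs $w(e)$, and rational capacities $c(e)$. We normalize the multicast rate to 1 and assume that it is feasible. A *flow* $f$ distributes, for each $i$, one unit over the simple $S\to T_i$ paths. The resulting amount $f_i(e)$ on edge $e$ must not exceed $c(e)$. The network is *uncapacitated* if $c\ge 1$. The cost of $f$ is $C(f)=\sum_e w(e)\max_i f_i(e)$, and OPT is its minimum.

Let $\phi_i(e)$ be the expected increase in the maximum flow on $e$ caused by $T_i$ when the receivers arrive in uniformly random order. The *share* of $T_i$ on $e$ is $\pi_i(e)=\phi_i(e)/f_i(e)$, and its *Shapley price* is $y_i(e)=w(e)\pi_i(e)$ [1, Section 4.1]. Each level $u$ of the edge is paid for by the first arrival that needs it. Hence, as in [22],

$$\pi_i(e)=\frac1{f_i(e)}\int_0^{f_i(e)}\frac{du}{|\{j: f_j(e)\ge u\}|}.\tag{1}$$

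When $f_i(e)=0$, we take the limit of (1), which is the share faced by a packet that moves onto $e$:

$$\pi_i(e)=\frac1{1+|\{j:f_j(e)>0\}|}.$$

The budget is balanced: $C(f)=\sum_i\langle y_i,f_i\rangle$.

For example, if an edge carries just two flows $f_1>f_2>0$, then $\pi_1=1-f_2/(2f_1)$ and $\pi_2=1/2$. The larger flow senses the size of the smaller one, but not conversely. The cross derivatives differ, so the prices are not a gradient.

**Lemma 1.** *Fix an edge, a receiver $T_i$, and an integer $n\ge1$.*

*(a) If at most $n-1$ other flows on the edge are positive, then $\pi_i\ge1/n$.*

*(b) If $n-1$ other flows are positive and at least $f_i$, then $\pi_i\le1/n$. If, moreover, one further flow is at least $b$ and all flows are at most 1, then $\pi_i\le \frac1n-\frac{b}{n(n+1)}$.*

*(c) For load vectors $\lambda,\lambda'$ with $\lambda_i,\lambda_i'>0$, we have $|\pi_i(\lambda)-\pi_i(\lambda')|\le3\|\lambda-\lambda'\|_\infty/\lambda_i$.*

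**Proof.** Parts (a) and (b) are immediate when $f_i=0$. Otherwise they follow by bounding the integrand in (1). In the second half of (b), the integrand is at most $1/(n+1)$ on at least a fraction $b$ of the interval. For (c), $\phi_i$ is an average of differences of two maxima, so it is 2-Lipschitz. Now use

$$\lambda_i\big(\pi_i(\lambda)-\pi_i(\lambda')\big)=\phi_i(\lambda)-\phi_i(\lambda')+\pi_i(\lambda')(\lambda_i'-\lambda_i).\qquad\square$$

Write $y_i(p)=\sum_{e\in p}y_i(e)$. As in [1, Section 5.4], a packet can move only onto edges with room for it. Thus an $S\to T_i$ path $p'$ is *available* from $p$ if $f_i(e)<c(e)$ for every $e\in p'\setminus p$. A flow is *$\varepsilon$-Nash* if, for every $i$,

$$y_i(p)\le y_i(p')+\varepsilon$$

whenever $p$ carries flow toward $T_i$ and $p'$ is available from $p$. A *Nash flow* is a 0-Nash flow. An edge of capacity at least 1 never blocks a move, since $f_i(e)<1$ on every edge outside a used path.

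The problem Shapley-Flow takes a network and a rational $\varepsilon>0$, with all numbers in binary. It asks for an $\varepsilon$-Nash flow, given as a list of paths with rational rates. Solutions can be verified by shortest path computations.

We reduce from two known problems.

**Local-Opt.** We are given Boolean circuits $\mathrm{next}:\{0,1\}^n\to\{0,1\}^n$ and $\mathrm{val}:\{0,1\}^n\to\{0,1\}^q$. Values are read as binary numbers, most significant bit first. The task is to find $x$ with $\mathrm{val}(\mathrm{next}(x))\le\mathrm{val}(x)$. This is the generic PLS-complete problem [12].

**Pure-Circuit.** We are given nodes and constraints, with each node an output of exactly one constraint and an input of exactly one. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that all constraints hold:

- NOT (one input) and NOR (two inputs): the output is 1 if all inputs are 0, and is 0 if some input is 1.
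- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [20, Corollary 2.3].

## 4 Existence and Cost of Nash Flows

Shapley prices are discontinuous where flows vanish, so a fixed-point theorem does not apply directly. We smooth the prices and then remove the tiny flows for which smoothing matters.

**Theorem 1.** *In any network, capacitated or not, finding an $\varepsilon$-Nash flow of cost at most $H_k\cdot\mathrm{OPT}+\varepsilon$ is in PPAD.*

**Proof.** We may assume $w\ge1$, $c\le1$, and $\varepsilon\le1$. Let $m=|E|$ and $W=\sum_ew(e)$, and let $D$ be a common denominator of the capacities. Put

$$\rho=\frac{\varepsilon}{10k(m+2)DW},\qquad Q=k(m+1),\qquad \delta=\rho^{Q+2}.$$

Let $F_i$ be the polytope of unit $S\to T_i$ edge flows that respect $c$, and let $F=\prod_iF_i$. The vertices of $F_i$ have entries that are multiples of $1/D$. Let $\hat y(g)$ denote the prices obtained after adding $\delta$ to every load $g_j(e)$.

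*Step 1: a fixed point.* Let $\Psi(x)$ be the Euclidean projection of $x-\hat y(x)$ onto $F$. This map sends $[0,1]^{km}$ into itself and is computable in polynomial time by convex quadratic programming. By Lemma 1(c), it has a Lipschitz constant of polynomial bit length. For such maps, finding $x$ with $\|\Psi(x)-x\|$ below a tolerance given in binary is in PPAD [23].

For $g=\Psi(x)$, the projection inequality gives $\langle\hat y(x),g-h\rangle\le\langle x-g,g-h\rangle$ for all $h\in F$. Since $\hat y$ is Lipschitz, a tolerance of polynomial bit length ensures

$$\langle\hat y_i,\,g_i-h\rangle\le\delta\qquad\forall i,\ \forall h\in F_i,\tag{2}$$

where from now on $\hat y=\hat y(g)$.

*Step 2: pruning.* In polynomial time, write each $g_i$ as a convex combination of at most $m+1$ vertices of $F_i$. There are at most $Q$ coefficients in total. Hence for some $\sigma\in\{\rho,\dots,\rho^{Q+1}\}$, none lies in $(\rho\sigma,\sigma]$. Note that $\delta\le\rho\sigma$.

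For each $i$, delete the coefficients that are at most $\rho\sigma$ and add their mass to the largest coefficient, which exceeds $\sigma$. Call the result $f$, and let $y$ be its true prices. Then $\|f-g\|_\infty\le(m+1)\rho\sigma$. Every surviving coefficient exceeded $\sigma$ before pruning, so

$$\begin{aligned}f_i(e)>0&\ \Longrightarrow\ f_i(e),\,g_i(e)\ge\sigma/D,\\ f_i(e)<c(e)&\ \Longrightarrow\ g_i(e)\le c(e)-\sigma/D.\end{aligned}\tag{3}$$

Let $\beta=3(m+2)D\rho$. If $f_i(e)>0$, Lemma 1(c) gives $|y_i(e)-\hat y_i(e)|\le\beta w(e)$. If $f_i(e)=0$, then $g_i(e)<\sigma/D\le g_j(e)$ for every $j$ with $f_j(e)>0$, and Lemma 1(b) gives $\hat y_i(e)\le y_i(e)$.

*Step 3: stability.* The support of $f_i$ is acyclic. Otherwise, by (3), we could remove $\sigma/D$ units from $g_i$ along a cycle and save at least $\sigma/(kD)>\delta$, contrary to (2). We can therefore decompose $f_i$ into at most $m$ paths.

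Let $p$ be one of them, and let $p'$ be available from $p$. By (3), moving $\sigma/D$ units of $g_i$ from $p$ to $p'$ stays within $F_i$. Then (2) gives $\hat y_i(p)\le\hat y_i(p')+\rho D$. Consequently,

$$y_i(p)\le y_i(p')+\rho D+2\beta W\le y_i(p')+\varepsilon.$$

*Step 4: cost.* The $j$th largest smoothed load on an edge has share at most $1/j$, so $\sum_i\hat y_i(e)\le H_kw(e)$. For an optimal flow $f^*$, budget balance and (2) give

$$C(f)\le\sum_i\langle\hat y_i,g_i\rangle+2k\beta W\le\sum_i\langle\hat y_i,f_i^*\rangle+k\delta+2k\beta W\le H_k\mathrm{OPT}+\varepsilon.\qquad\square$$

**Corollary 1.** *Every network has a Nash flow of cost at most $H_k\cdot\mathrm{OPT}$. The factor cannot be lowered, even for uncapacitated networks.*

**Proof.** Let $f$ be a limit, in path rates, of flows from Theorem 1 as $\varepsilon\to0$. A path that is used or available in $f$ is eventually so along the sequence. Prices converge on edges with $f_i(e)>0$. On the remaining edges, they are eventually at most their values under $f$, by Lemma 1(b). Hence $f$ is Nash and satisfies the cost bound.

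For tightness, take an edge $S\to U$ of cost 1, edges $U\to T_j$ of cost $\gamma>0$, and edges $S\to T_j$ of cost $1/j$ [6]. If any flow passes through $U$, the largest index $j$ using $U$ pays at least $1/j+\gamma$ there, by Lemma 1(a). So the only Nash flow uses the direct edges and costs $H_k$, while $\mathrm{OPT}\le1+k\gamma$. Let $\gamma\to0$. □

## 5 Uncapacitated Networks

We now build the hard instances. Throughout this section, all statements about flow values refer to an arbitrary 1-Nash flow.

### 5.1 Backbones, Routes, and Targets

Our networks contain a *backbone*, which is a tree of depth at most two directed away from $S$. Each backbone edge has a positive integer *rank*, and an edge of higher rank is called *heavier*.

A receiver is specified by at most four edge-disjoint *routes*. A route is a backbone path from $S$, possibly empty, together with a *target* $\tau_e\in(0,1]$ for each of its edges. Let $K\ge4$ bound the number of routes through any backbone edge, and set

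$$B=10^4K^2,\qquad\eta=4/B,\qquad\kappa=1/(6K^2).$$

An edge of rank $\ell$ costs $B^\ell$. Let $w_{\max}$ be the largest backbone cost, and let $M=4w_{\max}$. For each route, we join its last node to its receiver by an *access link* of cost $M-\sum_e\tau_ew(e)\ge M/2$. There are no other edges.

The paths to a receiver thus correspond to its routes. The price of such a path is $M$ plus the *excess* of the route,

$$\sum_e w(e)\big(\pi_i(e)-\tau_e\big).$$

Each term has absolute value at most $w(e)$. The excess of a used route is at most 1 more than that of any other route of the same receiver. Note that $1\le w(e)/B$ for every backbone edge $e$.

We often use the targets $\theta_j=2/(2j+1)$. For $j\le K$, they satisfy

$$\frac1{j+1}+\kappa\le\theta_j\le\frac1j-\kappa,\qquad\text{and}\qquad\kappa>\eta.\tag{4}$$

### 5.2 Gates and Synchronizers

A *gate* is a backbone edge out of $S$ that is used by some *inputs* and by *followers* numbered $1,2,\dots$. An input is a route consisting of this edge alone, with target 1 unless stated otherwise. Follower $j$ is a receiver with two routes. Its *home* route is the gate edge, with target $\theta_j$. Its *output* route is a single lighter edge, or the empty route if the output is not needed. An output may serve as an input of a lighter gate.

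The *value* of a route is the flow on it. If follower $j$ has home flow $a_j$, its output has value $1-a_j$. The output's excess is at most $1/B$ times the gate's cost in absolute value. The follower's share on the gate therefore obeys

$$a_j>0\Rightarrow\pi_j\le\theta_j+\eta,\qquad a_j<1\Rightarrow\pi_j\ge\theta_j-\eta.\tag{5}$$

An *amplifier* is a gate with one input and one follower, whose home target is $24/25$ instead of $\theta_1$. Condition (5) holds with this target.

**Lemma 2.**

*(a) If all inputs of a gate are 0, all its outputs are 1. If some input is 1, all its outputs are 0.*

*(b) If some input is at least $3/4$, the first output is 0.*

*(c) An amplifier outputs 1 on input 0, and outputs 0 on any input of at least $1/10$.*

*(d) Let a gate have one input $s$ and two followers. If $0<a_1<1$, then $0<s<1$, $|s-a_1/3|\le8\eta$, and $|a_2-5a_1/9|\le4\eta$.*

**Proof.** (a) If all inputs are 0, the largest $j$ with $a_j>0$ would have $\pi_j\ge1/j$. If some input is 1, the smallest $j$ with $a_j<1$ would have $\pi_j\le1/(j+1)$. Both contradict (4) and (5).

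(b) Lemma 1(b) with $n=1$ gives $\pi_1\le5/8<2/3-\eta$.

(c) The follower's share is 1 in the first case and at most $19/20$ in the second.

(d) Part (a) gives $0<s<1$. Since $\pi_1\ge2/3-\eta>1/2$, Lemma 1(b) shows that $a_1$ exceeds both $s$ and $a_2$. Thus $a_2<1$ and $\pi_2\ge2/5-\eta>1/3$, which forces $a_2>s$. Now (1) and (5) give

$$\Big|\frac12-\frac{s}{6a_2}-\frac25\Big|\le\eta,\qquad\Big|1-\frac{a_2/2+s/6}{a_1}-\frac23\Big|\le\eta.$$

Hence $|s-3a_2/5|\le6\eta$ and $|a_2/2+s/6-a_1/3|\le\eta$. Together these give $|3a_2/5-a_1/3|\le2\eta$, and both bounds follow. □

By (a), a gate computes NOR with arbitrary fan-in and fan-out. Gates of decreasing rank can therefore evaluate any Boolean circuit exactly, provided that its inputs are exactly 0 or 1.

A *synchronizer* of even length $L\ge6$ is a chain of $L$ gates of decreasing rank, each with one input and two followers. Gate $t$ has input $s_{t-1}$, first output $s_t$, and second output $r_t$. We call $s_0$ the input of the synchronizer, $s_L$ its output, and the $r_t$ its *taps*. It is *metastable* if $0<s_L<1$.

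**Lemma 3.** *A synchronizer outputs 0 if $s_0=0$, and outputs 1 if $s_0\ge3/4$. If it is metastable, then $|r_t-7/12|\le1/100$ for $1\le t\le L-5$.*

**Proof.** The first claim follows from Lemma 2(a) and (b), since $L$ is even. In the metastable case, Lemma 2(d) applies to gates $L,L-1,\dots,1$ in turn and gives $|s_{t-1}-(1-s_t)/3|\le8\eta$. Hence

$$|s_{t-1}-1/4|\le\tfrac13|s_t-1/4|+8\eta,$$

and so $|s_t-1/4|\le3^{t-L}+12\eta$. Finally, $r_t$ is within $4\eta$ of $1-\frac59(1-s_t)$. For $t\le L-5$, it is therefore within $3^{-5}+11\eta<1/100$ of $7/12$. □

### 5.3 The Circuit Module

A Pure-Circuit instance has cycles, so signals must pass from light edges back to heavy ones. We achieve this using the asymmetry noted in Section 3: the smallest flow on an edge influences the others while its own share stays constant.

Fix a Pure-Circuit instance. For each node $v$, create two gates $e_v$ and $e_v'$, each with one follower.

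- The gate $e_v$ has rank 1 and one input, of value $\xi_v$. Its output route is $e'_v$, with target $1/3$. This is our only exception to the rule that outputs are lighter, and we do not use (5) for this follower.
- The gate $e_v'$ has rank 11 and two inputs: the output of $e_v$, and a *reference* supplied from outside the module.
- The output of $e'_v$ passes through an amplifier of rank 10 and then a one-follower gate of rank 9. Call the resulting value $\xi_v'$.

The constraints are realized with ranks 2 to 8. They read the values $\xi'$ and produce the values $\xi$. A NOT or NOR constraint is a single gate. For a PURIFY constraint with input $u$ and outputs $v,v'$, feed $\xi_u'$ to a synchronizer of length 6. Its output is $\xi_v$, and its tap $r_1$ feeds an amplifier whose output is $\xi_{v'}$.

**Lemma 4.** *Suppose every reference has value within $1/100$ of $7/12$. Then the values $\xi_v$, with fractional values read as $\bot$, solve the Pure-Circuit instance.*

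**Proof.** We first show that $\xi_v'=\xi_v$ whenever $\xi_v\in\{0,1\}$. Three routes use $e_v'$. Let $r$ be the value of the reference, $b$ the output of $e_v$, and $a$ the home flow of the follower of $e_v'$. We have $a>r$, since otherwise $a<1$ and this follower's share is at most $1/2$, contrary to (5).

Suppose $\xi_v=1$. The follower of $e_v$ has home excess $-B/6$ and nonnegative output excess, so $b=0$. If $a\ge9/10$, the follower of $e'_v$ has share $1-r/(2a)>0.67>2/3+\eta$, contrary to (5). Hence $e_v'$ outputs more than $1/10$, the amplifier outputs 0, and $\xi_v'=1$.

Suppose $\xi_v=0$. The follower of $e_v$ has home excess $B/3$. If $b\le r$, it uses its home route although its output has share $1/3$ and excess 0, which is impossible. So $b>r$. By (1), the follower of $e_v'$ then has share at most

$$\frac{r/3+a-r}{a}\le1-\frac{2r}3<0.62.$$

Hence $a=1$, the amplifier outputs 1, and $\xi_v'=0$.

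The NOT and NOR constraints now follow from Lemma 2(a). Consider a PURIFY constraint. If $\xi_u\in\{0,1\}$, then $s_6=\xi_u$ and $r_1=1-\xi_u$, so both outputs equal $\xi_u$. In every case, either $\xi_v\in\{0,1\}$, or Lemma 3 gives $r_1\ge1/10$ and hence $\xi_{v'}=0$. □

### 5.4 Ladders

Local search requires memory that heavy edges can lock and light edges can rewrite. A *ladder* consists of a *drive edge* out of $S$, followed by a heavier *lock edge*. Its *members* are receivers numbered $1,2,\dots$.

The *home* route of member $j$ uses both edges, with target $\theta_j$ on the drive edge and $1/j$ on the lock edge. Its other routes are *away* routes. For every member except the last, we require that each away route either is a single edge lighter than the lock edge, or always has nonnegative excess.

One more route, the *control*, consists of the drive edge alone, with target 1. The ladder *pulls* if the control has value 1, and *pushes* if it has value 0. Write $a_j$ for the home flow of member $j$. The member is *full* if $a_j=1$, and the ladder is *empty* if all $a_j$ are 0.

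**Lemma 5.** *Let $\omega$ be the cost of the drive edge.*

*(a) If $a_j\ge1/4$, then all members before $j$ are full.*

*(b) If the ladder pulls, and $a_i$ is positive and at least $a_j$ for all $i<j$, then member $j$ has home excess at most $-\kappa\omega$.*

*(c) If the ladder pushes, and $a_i=0$ for all $i>j$, then member $j$ has home excess at least $\kappa\omega$.*

**Proof.** (a) Let $\Omega$ be the cost of the lock edge, and suppose $i<j$ is the first member that is not full. By Lemma 1(b), its share on the lock edge is at most $1/i-1/(4K^2)$. Its home excess is thus at most $-\Omega/(4K^2)+\Omega/B$. Yet it uses an away route, of excess at least $-\Omega/B$. The difference exceeds 1, a contradiction.

(b) The shares on the lock and drive edges are at most $1/j$ and $1/(j+1)$, respectively. Apply (4).

(c) Both shares are at least $1/j$. Apply (4). □

We will use the fact that $\kappa\omega>1+\omega/B$.

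### 5.5 The Search Module

Fix a Local-Opt instance. The module holds a number $o=o_1\cdots o_q$ and has one *register* for each bit. Register $j$ can set $o_j=1$ only by holding a string $x$ with

$$\mathrm{val}(x)\ \ge\ o_1\cdots o_{j-1}10\cdots0.\tag{6}$$

Take a circuit for (6) and introduce a variable for each of its internal wires. This gives a CNF formula $\Phi_j$ with at least one clause and at most three literals per clause. Its variables are $o_1,\dots,o_{j-1}$ and a set $Z_j$ that includes the bits of $x$. Every satisfying assignment obeys (6). Conversely, given $x$ and $o$, evaluating the wires yields an assignment $\mathrm{ext}_j(x,o)$ of $Z_j$ that satisfies $\Phi_j$ whenever (6) holds.

Register $j$ has four kinds of parts.

*Meeting edges.* Each occurrence of a literal in $\Phi_j$ has its own edge out of $S$. Two single-edge routes use it: a *host* with target 1 and a *guest* with target $1/2$. A host always has excess at most 0, and a guest always has excess at least 0.

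*The checker.* This is a ladder whose first member is the *flag*. It has one further member for each clause, whose away routes are the guests for that clause's literals. The flag's away route is the input of a synchronizer, whose output defines $o_j$. Two further gates produce all the required copies of $\neg o_j$ and $o_j$. For a literal $o_i$ or $\neg o_i$ in $\Phi_j$, the host is such a copy.

*Literal ladders.* Each $z\in Z_j$ has two ladders, one for $z$ and one for $\neg z$. Their members are, in order:

1. A *probe*, whose away route is the input of its own synchronizer. The output of that synchronizer is the probe's *reading*.
2. One member for each occurrence of the literal, whose away route is the host of that occurrence.
3. A *reader*, in the ladder for $z$ only.
4. A *key*. This receiver is the last member of both ladders, and its home route in each is its away route in the other.

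*Masks.* Each $z\in Z_j$ has a gate with one follower and two inputs: a copy of $\neg o_j$, and the reader's away route, the latter with target $1/3$. The output of this gate enters a synchronizer, whose output is $\mu_z$. The *stored assignment* of the register is $z=1-\mu_z$.

Two Boolean circuits, shared by all registers, supply the controls.

The *first circuit* computes a string $x$. If $o=0$, then $x=0^n$. Otherwise $x$ is taken from the stored assignment of the last register with $o_j=1$. For each $j$, the circuit then computes the *proposal* $\zeta_j=\mathrm{ext}_j(\mathrm{next}(x),o)$. We call a literal ladder of register $j$ *true* or *false* according to the value of its literal under $\zeta_j$. True ladders are made to push, and false ladders to pull.

The *second circuit* makes checker $j$ push if the probes of all true ladders in register $j$ read 1, and pull otherwise.

All ranks in this module exceed 11. They decrease in the following order:

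1. For $j=1,\dots,q$ in turn: the lock edges of the literal ladders, the meeting edges, the lock edge of the checker, the flag's synchronizer, and the gates copying $o_j$.
2. The masks, their synchronizers, and the first circuit.
3. The drive edges of the literal ladders.
4. The probes' synchronizers and the second circuit.
5. The drive edges of the checkers.

With this order, every output is lighter than its gate, and every ladder meets the requirement of Section 5.4.

For the next three lemmas, assume that no synchronizer of the search module is metastable. Then $o$, the $\mu_z$, and the readings are Boolean, and both circuits are evaluated exactly.

**Lemma 6.** *If $o_j=1$, the stored assignment of register $j$, together with $o$, satisfies $\Phi_j$.*

**Proof.** By Lemma 3, the flag is not full. By Lemma 5(a), every clause member has home flow below $1/4$, and so uses a guest route on some meeting edge $e$. The host on $e$ has positive value. Otherwise the guest would have excess $w(e)/2$, while the member's home excess is at most $2w(e)/B$. We show that the literal of $e$ is true.

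If the literal is $o_i$ or $\neg o_i$, the host is a Boolean copy of it, and we are done. Otherwise, the host belongs to a ladder member that is not full. By Lemma 5(a), all later members of that ladder have home flow below $1/4$.

If the literal is $z$, the reader therefore sends more than $3/4$ into the mask. Lemmas 2(b) and 3 give $\mu_z=0$, so $z=1$.

If the literal is $\neg z$, the key has flow above $3/4$ in the ladder for $z$. The reader is then full, so both inputs of the mask are 0. Hence $\mu_z=1$ and $z=0$. □

**Lemma 7.** *If $o_j=0$, the proposal $\zeta_j$, together with $o$, does not satisfy $\Phi_j$.*

**Proof.** All objects below belong to register $j$. On each mask, the copy of $\neg o_j$ and the follower both have flow 1. So each reader has away excess exactly 0. Probes and hosts have away excess at most 0, since their targets are 1. We use the following observation twice.

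$(*)$ *If all members of a false ladder other than the key are full, then the opposite true ladder is empty.*

Indeed, by Lemma 5(b), the key's route in the false ladder has negative excess. Every member of the true ladder thus has an away route of excess at most 0. If that ladder were nonempty, its last member with positive home flow would violate stability, by Lemma 5(c).

*The checker pushes.* Suppose that it pulls. Since $o_j=0$, Lemma 3 shows that the flag has home flow above $1/4$. If some member had home flow below $1/4$, the first such member would be a clause member. Its home excess would be below $-1$ by Lemma 5(b), although it uses a guest route of nonnegative excess. This is impossible, so the last member has home flow at least $1/4$. All other members are then full by Lemma 5(a), and the last is full by Lemma 5(b).

No guest now carries flow, so every host has excess 0. Consider a false ladder, with drive cost $\omega$. Every member other than the key has away excess at least $-\omega/B$, because the probe's synchronizer is lighter than the drive edge. By Lemma 5(b), applied to these members in order, all of them are full. By $(*)$, every true ladder is empty, and its probe reads 1. The second circuit then makes the checker push, a contradiction.

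*All true ladders are empty.* Since the checker pushes, the probe of each true ladder reads 1 and so is not full. By Lemma 5(a), the key has flow below $1/4$ in that ladder, and hence above $3/4$ in the opposite false ladder. By Lemma 5(a) again, the other members of the false ladder are full. Now apply $(*)$.

Thus the host of every literal that is true under $(\zeta_j,o)$ has value 1. If $\Phi_j$ were satisfied, every clause member would have a guest route of excess 0. The flag's away excess is also at most 0. Lemma 5(c) would then force the checker to be empty, giving $o_j=1$, a contradiction. □

**Lemma 8.** *The string $x$ computed by the first circuit solves the Local-Opt instance.*

**Proof.** We have $\mathrm{val}(x)\ge o$. This is trivial if $o=0$, and otherwise follows from Lemma 6 for the last register with $o_j=1$. Suppose $\mathrm{val}(\mathrm{next}(x))>\mathrm{val}(x)$. Let $j$ be the first position where $\mathrm{val}(\mathrm{next}(x))$ differs from $o$. Then $o_j=0$, and $\mathrm{next}(x)$ obeys (6). So $\zeta_j$ satisfies $\Phi_j$, contrary to Lemma 7. □

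### 5.6 Completeness

**Theorem 2.** *In uncapacitated networks, Shapley-Flow is complete for* PPAD ∩ PLS. *This holds even for acyclic networks in which every path has at most three edges and every receiver has at most four paths from the sender.*

**Proof.** Membership in PPAD is Theorem 1. For membership in PLS, confine each receiver to one path, and let $n_e$ be the number of paths using $e$. A receiver's price on $e$ is $w(e)/n_e$ if it uses $e$, and $w(e)/(n_e+1)$ otherwise. Moving $T_i$ from $p$ to $p'$ therefore changes Rosenthal's potential $\sum_ew(e)H_{n_e}$ by exactly $y_i(p')-y_i(p)$. An improving move can be found by a shortest path computation, and every local minimum is a Nash flow.

Any problem in PPAD ∩ PLS reduces both to Local-Opt and to Pure-Circuit. Given one instance of each, it thus suffices to build a network in which every 1-Nash flow yields a solution to at least one of them.

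Let the Pure-Circuit instance have $\nu$ nodes. Build the search module, giving each of its synchronizers the even length $L\in\{\nu+5,\nu+6\}$. To each of these synchronizers, attach a private copy of the circuit module, with the taps $r_1,\dots,r_\nu$ as its references. These outputs are lighter than their gates, as required. There are polynomially many edges, routes, and ranks, so all costs have polynomial bit length.

Take any 1-Nash flow. If some synchronizer of the search module is metastable, then its circuit module solves the Pure-Circuit instance, by Lemmas 3 and 4. Otherwise Lemma 8 solves the Local-Opt instance. In either case, the solution can be read from the flow in polynomial time. □

### 5.7 Discussions

The costs in Theorem 2 are exponentially large relative to $\varepsilon$. Some superpolynomial ratio is needed for hardness. If $W=\sum_e w(e)$, single-path moves that gain more than $\varepsilon$ reach an $\varepsilon$-Nash flow within $H_kW/\varepsilon$ steps. The next section shows that, unless PPAD is solvable in polynomial time, no such approximation scheme exists once edges have capacities.

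## 6 Capacitated Networks

A capacity limit can hold a flow at a fractional value in every equilibrium. It therefore supplies the references that, in Section 5, were available only under metastability.

**Theorem 3.** *In capacitated networks, Shapley-Flow is PPAD-complete. Hardness holds even if $\varepsilon=1$, every path has at most two edges, all capacities are $7/12$ or $1$, and all costs belong to a fixed finite set.*

**Proof.** Membership is Theorem 1. For hardness, build one circuit module for the given Pure-Circuit instance. For each node $v$, add a receiver with two paths. The first is the reference route on $e_v'$, with target 1, whose access link has capacity $7/12$. The second is a direct link from $S$ of cost $M+2$. All other capacities are 1, so the analysis of the module is unchanged.

The first path has price at most $M$. If it carried less than $7/12$, packets on the direct link could move to it and gain at least 2. Every reference therefore has value exactly $7/12$, and Lemma 4 yields a solution.

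The module has 11 ranks and at most three routes per backbone edge. We may thus take $K=4$, so the costs come from a set that does not depend on the instance. □

**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ for which the following task is PPAD-hard in capacitated networks: find a flow in which the price of each used path is at most $1+\varepsilon_0$ times that of each path available from it.*

**Proof.** In the instances of Theorem 3, $M$ is an absolute constant and all path prices are at most $2M$. Take $\varepsilon_0=1/(2M)$. □

## 7 Generalization of Results

We now consider the two variations of the model suggested by [1, Section 6].

### 7.1 Selfish Receivers

Suppose the agents are receivers that minimize their total Shapley payments in an uncapacitated network. If they may split their flows, an equilibrium is computable in polynomial time [9]. For comparison, we record what our construction gives when they may not.

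**Corollary 3.** *In uncapacitated networks, finding a pure equilibrium of receivers that each choose one path is PLS-complete.*

**Proof.** The proof of Theorem 2 shows membership, and shows that such an equilibrium is a Nash flow. All its values are 0 or 1, so no synchronizer is metastable. Lemma 8 then gives hardness. □

A single sharing rule thus leads to four levels of complexity, as Table 1 shows.

**TABLE 1. Finding an Equilibrium of Shapley-Priced Multicast in Directed Networks**

| Agents | Capacities | Complexity |
|---|---|---|
| Receivers, splittable flows | No | Polynomial time [9] |
| Receivers, single paths | No | PLS-complete |
| Packets ($\varepsilon$-Nash) | No | (PPAD ∩ PLS)-complete |
| Packets ($\varepsilon$-Nash) | Yes | PPAD-complete |

### 7.2 Undirected Networks

In an undirected network, let $f_i(e)$ count the flow on $e$ in both directions, and keep all other definitions.

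**Theorem 4.** *In undirected networks, Shapley-Flow is hard for* PPAD ∩ PLS *without capacities, and is PPAD-hard with capacities.*

**Proof.** Use the constructions of Theorems 2 and 3 with $M=4kw_{\max}$, which changes no excess, and forget the edge directions.

Suppose a path to $T_i$ passes through another receiver. Before its last link, it crosses two access links, each of cost at least $M/2$ and share at least $1/k$. This prefix has price at least $4w_{\max}$. Replacing it by the backbone path to the same node gives an available path whose prefix has price at most $2w_{\max}$. Hence no 1-Nash flow uses such a path.

Since the backbone is a tree, all remaining simple paths are paths of the directed construction. Every 1-Nash flow is therefore 1-Nash in the directed network, and the earlier proofs apply. □

## 8 Conclusion

We examined what happens when selfish information flows are charged Shapley prices. A stable flow always exists, and the best one costs at most $H_k$ times the coded optimum. In directed networks, finding any approximately stable flow is complete for PPAD ∩ PLS without capacities and complete for PPAD with them. This gives a computational argument for the shadow prices of [1], in addition to their lower cost. Our reductions use many receivers, and the complexity for a fixed number of receivers in capacitated networks remains open. We also do not know whether it is PPAD-hard to find an uncapacitated $\varepsilon$-Nash flow that meets the cost bound of Theorem 1.
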